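# A Short Proof That Network Polynomial Chaos Expansion Converges

Claude

*Autonomous unpublished manuscript*

**Abstract**—Network polynomial chaos expansion (PCE) approximates the output of a process on a directed acyclic graph by substituting polynomial approximations layer by layer. Liu, Banerjee, and Choe showed that the prediction converges in probability to the output if the polynomial orders grow fast enough from one layer to the next. This paper gives a short, self-contained proof. Only finitely many intermediate predictions can be built from orders below a given bound, so a single growth function serves all the layers, and one telescoping sum bounds the error. The proof needs no probability densities, independence, orthonormal bases, or estimates of the PCE coefficients. Two complements, which the proof does not use, give a condition for mean-square convergence and an example in which it fails.

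*Note to Practitioners*—The convergence theorem concerns the predicted output and does not by itself justify the estimated Sobol indices. The indices do converge if the groups of variables that are modeled separately have independent predecessors. In that case, the same polynomial order can be used in every layer.

**Index Terms**—convergence in probability, directed acyclic graph, polynomial chaos expansion, Sobol index

## I. INTRODUCTION

Variance-based sensitivity analysis asks how much of the variance of a process output is due to each input. The usual answer is given by the *Sobol indices* [1], which can be read from the coefficients of a *polynomial chaos expansion* (PCE) [2]. When a process consists of linked components, the expansion can exploit the links [3], [4].

Liu, Banerjee, and Choe [5] introduced such a model, *network PCE*, for processes represented by directed acyclic graphs (DAGs). Their main theorem [5, Theorem 3] states that its prediction converges in probability for suitably growing polynomial orders. They begin with Rahman's expansion theorem for dependent variables [6, Theorem 11], which constructs orthonormal bases and quotes a density theorem from [7]. They deduce a lemma on the convergence of the basis functions. A further argument, placed in an online supplement, produces one growth function per layer. We know of no other proof. The supplement was not available to us, so our comparison is with the route described in the main text of [5].

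This paper proves the whole theorem with one short lemma and one finite choice. The simplification is to choose the growth function for *all* lists of orders at once. There is then no convergence statement to carry from layer to layer, and no need to follow the size or number of the coefficients. The hypotheses are weaker than those in [5], and the proof gives an error bound in which the depth of the network does not appear.

The ingredients are not new. Lemma 1 and its Fourier proof are classical (see [7, Theorem 3.2.18], and [8] for the role of such results in PCE). The observation that convergence in probability passes through a substitution step is that of [5, Lemma 2], and we reprove it where it is needed. The choice of the growth function is a form of the standard diagonal argument. The Pythagorean estimate in Proposition 3 is familiar from hierarchical tensor approximation [9], [10].

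Sec. II fixes the notation. Sec. III describes the model and contains the proof, followed by the mean-square complement. Sec. IV examines specific networks, and Sec. V concludes.

## II. TECHNICAL BACKGROUND

This section recalls the two modes of convergence that we use, the PCE, and the Sobol indices.

### A. Modes of convergence

All random variables are defined on one probability space $(\Omega,\mathcal F,\mathcal P)$ and are identified when equal almost surely. Functions are Borel measurable. Put

$$\|X\|:=\big(\mathbb E X^2\big)^{1/2},\qquad d(X,Y):=\mathbb E\min\big(|X-Y|,1\big).$$

Then $d$ satisfies the triangle inequality, and $d(X,Y)\le\|X-Y\|$. For $0<\varepsilon<1$,

$$\varepsilon\,\mathcal P(|X-Y|>\varepsilon)\le d(X,Y)\le\varepsilon+\mathcal P(|X-Y|>\varepsilon),$$

so convergence in $d$ is convergence in probability. Finite sums and products preserve convergence in probability.

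### B. Polynomial chaos expansion

Let $\boldsymbol z$ be a random vector with finite moments of all orders. The PCE of order $p$ of $f\in\mathcal L^2$ in $\boldsymbol z$, written

$$Q_p[f\mid\boldsymbol z],$$

is the orthogonal projection of $f$ onto the polynomials in $\boldsymbol z$ of total degree at most $p$. In any orthonormal basis $(\psi_i)$ of that space, it equals $\sum_i\mathbb E(f\psi_i)\,\psi_i$. As in the convergence results of [5], [6], the coefficients are exact and no sampling error is involved.

### C. Sobol indices

Let $y\in\mathcal L^2$ be a nonconstant function of independent inputs $\boldsymbol\xi=(\xi_j)$, and let $\boldsymbol\xi_{-j}$ omit $\xi_j$. The first-order and total indices are

$$S_{\xi_j}=\frac{\operatorname{Var}\mathbb E(y\mid\xi_j)}{\operatorname{Var}y},\qquad ST_{\xi_j}=1-\frac{\operatorname{Var}\mathbb E(y\mid\boldsymbol\xi_{-j})}{\operatorname{Var}y}.$$

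Both are continuous in $y$ for the norm $\|\cdot\|$, since conditional expectation is a contraction. The PCE-based estimates are the indices of the polynomial that approximates $y$.

## III. METHODOLOGY

We restate the model of [5] in the notation above and then prove that it converges.

### A. Directed acyclic graph

Each node of a finite DAG carries a random variable. The output $y$ is carried by a sink, and $\boldsymbol x$ denotes the vector of the variables at all its ancestors. For a collection $\boldsymbol u$ of node variables, $\mathscr P(\boldsymbol u)$ consists of their direct predecessors together with any source variables already in $\boldsymbol u$.

We call $\mathscr P^l(y)$ the $l$-th *layer*. Let $L$ be the first $l\ge1$ with $\mathscr P^l(y)=\mathscr P^{l+1}(y)$. Layer $L$ consists of the source variables in $\boldsymbol x$, that is, the network inputs $\boldsymbol\xi$.

Layer $l$ is partitioned into *blocks* $\boldsymbol u^{(l)}_1,\dots,\boldsymbol u^{(l)}_{n^{(l)}}$, and we put

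$$\boldsymbol z^{(l)}_j:=\mathscr P\big(\boldsymbol u^{(l)}_j\big).$$

The vectors $\boldsymbol z_j^{(l)}$ cover layer $l+1$ and may overlap. The blocks in [5] are independent of one another. Here any fixed partition is allowed.

### B. Network PCE

Given orders $p^{(1)},\dots,p^{(L)}\in\mathbb N$, the model starts from

$$\hat y^{(1)}:=Q_{p^{(1)}}\big[y\mid\mathscr P(y)\big].$$

At stage $l$, the prediction is a polynomial in layer $l$. It is written as a sum of products of polynomials in the separate blocks:

$$\hat y^{(l)}=\sum_{i=0}^{P^{(l)}}\theta^{(l)}_i\prod_{j=1}^{n^{(l)}}\psi^{(l)}_{ij}\big(\boldsymbol u^{(l)}_j\big).\tag{1}$$

If $l<L$, each factor is replaced by its PCE in the predecessors of its block:

$$\hat y^{(l+1)}:=\sum_{i=0}^{P^{(l)}}\theta^{(l)}_i\prod_{j=1}^{n^{(l)}}Q_{p^{(l+1)}}\Big[\psi^{(l)}_{ij}\big(\boldsymbol u^{(l)}_j\big)\Bigm|\boldsymbol z^{(l)}_j\Big].\tag{2}$$

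The result is a polynomial in layer $l+1$, which is rearranged into the form (1). These are eqs. (12)–(17) of [5].

In [5], the $\psi^{(l)}_{ij}$ are the orthonormal polynomials of the blocks. Our proof allows any fixed rule for writing a polynomial in the form (1). The sum has a term, possibly zero, for each multi-index of total order at most $p^{(l)}$, as well as any higher terms created by multiplication. All we need about its length is that

$$P^{(l)}\ge p^{(l)}.\tag{3}$$

### C. Theoretical result

**Assumption 1.**

1. *The output $y$ is a square-integrable function of $\mathscr P(y)$.*
2. *For every $l<L$ and every $j$, the block $\boldsymbol u^{(l)}_j$ is a function of $\boldsymbol z^{(l)}_j$.*
3. *For some $\alpha>0$, $\mathbb E\,e^{\alpha|\boldsymbol x|}<\infty$, where $|\cdot|$ is the Euclidean norm.*

The hypotheses of [5, Theorem 3] imply these three conditions, since the alternative of compact support allowed there implies the third. The third condition passes to every subvector of $\boldsymbol x$ and makes every polynomial in $\boldsymbol x$ square-integrable.

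In [5], $\boldsymbol x$ is also required to have a joint density. That clause has to be dropped for the theorem to apply when $L\ge2$. Indeed, some non-source coordinate of $\boldsymbol x$ is then a function of $\boldsymbol\xi$, and the graph of a function has Lebesgue measure zero. We assume no density.

**Lemma 1.** *Suppose that $\mathbb E\,e^{\alpha|\boldsymbol z|}<\infty$ for some $\alpha>0$, and let $f$ be a square-integrable function of $\boldsymbol z$. Then $\|f-Q_p[f\mid\boldsymbol z]\|\to0$ as $p\to\infty$.*

*Proof.* Since $Q_p[f\mid\boldsymbol z]$ is a best approximation, it suffices to show that the polynomials in $\boldsymbol z$ are dense among the square-integrable functions of $\boldsymbol z$. Let $g$ be such a function that is orthogonal to every polynomial. For a unit vector $\boldsymbol t$, put

$$F(s):=\mathbb E\big(g\,e^{\mathrm i s\,\boldsymbol t\cdot\boldsymbol z}\big),\qquad|\operatorname{Im}s|<\alpha/2.$$

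The integrand is dominated by $|g|e^{\alpha|\boldsymbol z|/2}$, which is integrable by the Cauchy–Schwarz inequality. Hence $F$ is holomorphic on this strip, and $F^{(k)}(0)=\mathrm i^k\,\mathbb E\big(g\,(\boldsymbol t\cdot\boldsymbol z)^k\big)=0$ for all $k\ge0$. So $F\equiv0$ for every $\boldsymbol t$. The finite signed measure $B\mapsto\mathbb E(g\mathbf 1_{\{\boldsymbol z\in B\}})$ thus has zero Fourier transform and is therefore zero. Since $g$ is a function of $\boldsymbol z$, it follows that $g=0$. ∎

The last assertion of the next theorem is [5, Theorem 3], with all the growth functions $\gamma^{(l)}$ of that theorem equal to $\gamma$.

**Theorem 2.** *Under Assumption 1, there is a strictly increasing function $\gamma:\mathbb N\to\mathbb N$ such that*

$$d\big(y,\hat y^{(L)}\big)\le\big\|y-\hat y^{(1)}\big\|+2^{\,1-p^{(1)}}\tag{4}$$

*whenever $p^{(l+1)}\ge\gamma(p^{(l)})$ for all $l<L$. In particular, if $p^{(l+1)}=\gamma(P^{(l)})$ for all $l<L$, then $\hat y^{(L)}\to y$ in probability as $p^{(1)}\to\infty$.*

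*Proof.* The expression (1) depends only on the list $\boldsymbol p=(p^{(1)},\dots,p^{(l)})$. Denote it by $\hat y(\boldsymbol p)$. Fix a list $\boldsymbol p$ of length $l<L$ and let the next order $q$ tend to infinity. By Lemma 1, each factor in (2) tends to the corresponding factor in (1) in mean square, and hence in probability. Taking finite sums and products gives

$$d\big(\hat y(\boldsymbol p),\hat y(\boldsymbol p,q)\big)\to0\qquad(q\to\infty).$$

For each $k\in\mathbb N$, only finitely many lists of length $1,\dots,L-1$ have all their entries at most $k$. We can therefore choose $\gamma(k)$ such that, for all these lists,

$$d\big(\hat y(\boldsymbol p),\hat y(\boldsymbol p,q)\big)\le2^{-k}\qquad\text{whenever }q\ge\gamma(k).\tag{5}$$

By enlarging its values, we make $\gamma$ strictly increasing with $\gamma(k)>k$.

Suppose that $p^{(l+1)}\ge\gamma(p^{(l)})$ for all $l<L$. Then $p^{(1)}<\dots<p^{(L)}$, so (5) applies at stage $l$ with $k=p^{(l)}$. Thus

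$$d\big(y,\hat y^{(L)}\big)\le d\big(y,\hat y^{(1)}\big)+\sum_{l=1}^{L-1}2^{-p^{(l)}}\le\big\|y-\hat y^{(1)}\big\|+2^{\,1-p^{(1)}}.$$

By Lemma 1, the right side tends to zero as $p^{(1)}\to\infty$. By (3), the choice $p^{(l+1)}=\gamma(P^{(l)})$ satisfies $p^{(l+1)}\ge\gamma(p^{(l)})$. ∎

This completes the proof of the main theorem. Nothing below is needed for it.

### D. Blocks with independent predecessors

How fast the orders must grow is left open in [5]. If the blocks are independent because they are driven by disjoint sets of independent inputs, then no relation between the orders is needed. The reason is that each substitution is then an orthogonal projection.

**Proposition 3.** *Suppose that Assumption 1 holds and that, for each $l<L$, the vectors $\boldsymbol z^{(l)}_1,\dots,\boldsymbol z^{(l)}_{n^{(l)}}$ are mutually independent. Then, for all orders,*

$$\big\|y-\hat y^{(L)}\big\|^2\le\sum_{l=1}^{L}\big\|y-Q_{p^{(l)}}[y\mid\mathscr P^l(y)]\big\|^2,\tag{6}$$

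*and the right side tends to zero as $\min_l p^{(l)}\to\infty$. If the inputs are independent and $\operatorname{Var}y>0$, the estimated Sobol indices converge to those of $y$.*

*Proof.* Fix $l<L$, put $q=p^{(l+1)}$, and drop the superscript on the blocks. Let $\Pi$ be the orthogonal projection onto the span of the products $\prod_j g_j$, where $g_j$ is a polynomial in $\boldsymbol z_j$ of degree at most $q$. If $f_j$ is a polynomial in $\boldsymbol u_j$ and $\hat f_j:=Q_q[f_j\mid\boldsymbol z_j]$, independence gives

$$\mathbb E\prod_jf_jg_j=\prod_j\mathbb E(f_jg_j)=\prod_j\mathbb E(\hat f_jg_j)=\mathbb E\prod_j\hat f_jg_j.$$

Hence $\Pi\big(\prod_jf_j\big)=\prod_j\hat f_j$, and (2) reads $\hat y^{(l+1)}=\Pi\hat y^{(l)}$. The range of $\Pi$ contains all the polynomials of degree at most $q$ in layer $l+1$. By the Pythagorean theorem,

$$\begin{aligned}\big\|y-\hat y^{(l+1)}\big\|^2&=\|y-\Pi y\|^2+\big\|\Pi(y-\hat y^{(l)})\big\|^2\\&\le\big\|y-Q_q[y\mid\mathscr P^{l+1}(y)]\big\|^2+\big\|y-\hat y^{(l)}\big\|^2.\end{aligned}$$

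Summing over $l$ proves (6). By Assumption 1, $y$ is a function of each layer, so Lemma 1 applies to every term of (6). The claim about the indices follows from Sec. II-C. ∎

## IV. APPLICATIONS

We first apply the bound (6) to the manufacturing examples of [5]. We then show that mean-square convergence cannot replace convergence in probability in Theorem 2.

### A. Welding and injection molding processes

Both processes have $L=2$. In the welding process, the blocks of the first layer are the weld volume and five inputs that do not affect it. In the injection molding process, one block consists of the melting and cooling energies, and the other is the injection energy.

In each case, different blocks depend on disjoint sets of independent inputs. The derivation of (6) uses the third part of Assumption 1 only to ensure finite moments, and both processes have finite moments of all orders. So (6) holds. Each output is a polynomial in each layer, so the prediction and its Sobol indices are exact once the orders reach the degrees of these polynomials.

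### B. A process with shared inputs

Let $\xi_1,\xi_2,\xi_3$ be independent standard normal inputs, and define

$$u_1=\operatorname{sgn}(\xi_1)\,|\xi_2|,\qquad u_2=|\xi_1|\operatorname{sgn}(\xi_2),\qquad y=u_1u_2+\xi_3.$$

The sign and magnitude of a standard normal variable are independent. Thus the blocks $u_1,u_2,\xi_3$ of the first layer are again independent and standard normal, and Assumption 1 holds. Since $y=\xi_1\xi_2+\xi_3$, we have $S_{\xi_3}=1/2$.

Let $H_r$ be the monic Hermite polynomials, so that $\|H_r(\xi_1)\|^2=r!$, and put $c=\sqrt{2/\pi}$. Integration by parts gives $\operatorname{sgn}(t)=\sum_{r\text{ odd}}a_rH_r(t)$ and $|t|=\sum_{s\text{ even}}b_sH_s(t)$, where

$$a_{2m+1}=\frac{(-1)^mc}{(2m+1)\,2^m\,m!},\qquad b_{2m}=\frac{(-1)^{m-1}c}{(2m-1)\,2^m\,m!}.$$

Take $p^{(1)}\ge2$ and $p^{(2)}\in\{2m+1,2m+2\}$. Then $\hat y^{(1)}=y$ and $\hat y^{(2)}=\hat u_1\hat u_2+\xi_3$, where

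$$\hat u_1=\sum_{\substack{r\text{ odd},\ s\text{ even}\\ r+s\le2m+1}}a_rb_s\,H_r(\xi_1)H_s(\xi_2)$$

and $\hat u_2$ is obtained by exchanging $\xi_1$ and $\xi_2$.

Since $\hat u_1$ is even in $\xi_2$, the monomial $\xi_1^{4m+1}\xi_2$ arises in $\hat u_1\hat u_2$ only as $\xi_1^{2m+1}\cdot\xi_1^{2m}\xi_2$. Its coefficient is $a_{2m+1}b_0\,b_{2m}a_1$. The monomial has the top total degree, so this is also the coefficient of $H_{4m+1}(\xi_1)H_1(\xi_2)$. Therefore

$$\operatorname{Var}(\hat u_1\hat u_2)\ge\frac{c^8\,(4m+1)!}{(4m^2-1)^2\,16^m\,(m!)^4}.$$

The ratio of consecutive values of the right side tends to $16$, so the variance tends to infinity. Hence mean-square convergence fails for every choice of orders tending to infinity. The estimate of $S_{\xi_3}$ is $1/(1+\operatorname{Var}(\hat u_1\hat u_2))$, which tends to $0$ instead of $1/2$.

## V. CONCLUSION

The convergence theorem for network PCE follows from the density of polynomials, a choice over finitely many lists of orders, and the triangle inequality. The proof covers arbitrary blocks and uses one growth function for the whole network. When the blocks have independent predecessors, the growth function is unnecessary and the Sobol indices converge. Independence of the blocks alone does not ensure that they converge.

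All these results concern exact coefficients. A natural next step is to add to the bound (6) the error caused by estimating the coefficients from finitely many observations, with or without sparsity.
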